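# Honest Model-free Confidence Intervals for the Optimal Value of Linear Treatment Regimes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for the optimal value in a randomized trial with $p$ covariates, when the best regime is linear but no outcome model is specified. Exhaustive search gives uniformly valid intervals of length $O(\sqrt{p/n})$. We ask what is possible in polynomial time.

The data are bounded. One covariate is continuous, its coefficient has known sign, and the density-weighted treatment effect has known Hölder smoothness $b\ge0$ in that covariate. We add a computable regret bound to a weighted bootstrap interval. The result is asymptotically valid uniformly over this model, including laws with nonunique optimal regimes.

Suppose that the design is nondegenerate and the effect vanishes at orders $\kappa\le\kappa'$ on the two sides of the decision boundary, and nowhere else. Up to powers of $p\log n$, the length is at most $n^{-\min(1/2,\rho)}$, where
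$$\rho=\frac{1+b}{2+b}\cdot\frac{2+\kappa}{1+2\kappa'}.$$
If the treatment has no effect, the bound holds with $\rho=(1+b)/(4+2b)$.

Assuming that Learning with Errors is hard, no uniformly valid polynomial-time interval has a better exponent, and a tie on one side of the boundary permits no positive exponent. These lower bounds hold at each such law with binary outcomes that meets mild interior conditions, once irrelevant covariates are appended and $n$ is a large power of $p$.

## 1 Introduction

Before adopting an individualized treatment rule, a clinician or policy maker wants to know how much the best rule could achieve. A lower confidence limit for this optimal value shows what is attainable. An upper limit shows that little has been overlooked, or that searching further for a responsive subgroup is futile. Model-free methods (Zhang et al., 2012; Zhao et al., 2012) suit this purpose because they do not rely on an outcome regression.

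Wu and Wang (2021) developed model-free inference for linear regimes. They smoothed the empirical value, in the manner of Horowitz (1992), and applied a weighted bootstrap. Two questions remain after their work. Their theory requires a unique optimal regime, and they leave uniform inference under exceptional laws open. Their theory also concerns the global maximizer of a nonconvex criterion, which their algorithm is not shown to find. This paper shows that the two questions are linked: computation limits how short a uniformly valid interval can be.

The two questions have so far been studied separately. Luedtke and van der Laan (2016) and Shi et al. (2020) allow nonunique regimes, but their upper limits require the fitted rule to have negligible regret. Uniform deviation bounds (Kitagawa and Tetenov, 2018) avoid that requirement, but need the global maximum of the empirical value. Algorithms for smoothed criteria have been analyzed under curvature or initialization conditions (Feng et al., 2022; Chen et al., 2024).

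In learning theory, linear Bayes rules can be learned in polynomial time under a margin condition and regular designs (Diakonikolas et al., 2020b; Li and Zhang, 2024). Without these conditions there are statistical-query and cryptographic lower bounds (Diakonikolas et al., 2022a,b). Those lower bounds concern prediction at specially constructed laws. They do not say how short a valid interval can be at a given ordinary law.

We make two contributions, under the boundedness, linearity and smoothness conditions of Section 2.1.

First, we construct a polynomial-time interval whose coverage needs no margin condition, no uniqueness and no restriction on $p$. It is asymptotically as short as the interval implied by Wu and Wang's normal limit when the effect crosses zero linearly, the design is nondegenerate, $b>0$, and $p$ is at most a small power of $n$.

Second, we prove that the exponent of $n$ in its length is optimal law by law among polynomial-time intervals, assuming the hardness of Learning with Errors (LWE). This holds for the binary-outcome laws of Section 3.2, padded with irrelevant covariates. With no smoothness assumed, the exponent is $5/14$ at a cubic crossing, $1/4$ when the treatment has no effect, and $0$ at a one-sided tie. Exhaustive search attains $1/2$ in all three cases. To our knowledge, matching computational bounds of this kind are new. We do not determine the accompanying powers of $p$.

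Section 2 presents the interval and the algorithm. Section 3 states the theory, Section 4 gives examples, and Section 5 discusses limitations. The appendices contain the regularity conditions and all proofs.

## 2 Proposed Methods

### 2.1 Problem Setup

We observe $n\ge10$ independent copies of $(x,A,Y)$. Here $x=(x_1,\tilde x^T)^T\in\mathbb R^p$, the treatment $A\in\{0,1\}$ is assigned by a fair coin, and $Y=Y_A^*$ for potential outcomes $Y_0^*,Y_1^*$. Put $d=p-1\ge1$ and
$$\mu_a(x)=E(Y_a^*\mid x),\qquad \tau=\mu_1-\mu_0,\qquad W=2(2A-1)Y.$$
Then $E(W\mid x)=\tau(x)$.

The regime indexed by $\theta\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|_1\le1\}$ treats a subject when $x_1+\tilde x^T\theta>0$. Its mean outcome is $V(\theta)$. Thus the coefficient of $x_1$ has known sign and is normalized to one.

We assume that the Bayes rule is linear: for some $\theta_0\in\Theta$,
$$\tau(x)\,z\ge0\quad\text{almost surely},\qquad z=x_1+\tilde x^T\theta_0. \tag{1}$$
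The target is $V^*=V(\theta_0)$. The effect may vanish on a set of positive probability, so $\theta_0$ need not be unique.

Let $f(x_1\mid\tilde x)$ be the conditional density of $x_1$, and put $g=\tau f$. The model $\mathcal M$ consists of the laws satisfying (A1)–(A4) of Appendix A. In brief, $Y$, $\tilde x$ and $f$ are bounded, the outcome is nondegenerate, (1) holds, and $g$ is Hölder of order $b$ in $x_1$. The order $b\ge0$ and the constant $M$ in these conditions are fixed and known. Taking $b=0$ assumes no smoothness, and smoothness in $\tilde x$ is never assumed.

Fix $\gamma\in(0,1/2)$. An interval is *honest* if it covers $V^*$ with probability at least $1-\gamma-o(1)$ uniformly over $\mathcal M$. *Polynomial time* means polynomial in both $n$ and $p$. As is customary, we suppress the rounding of real numbers to polynomially many bits.

The letters $c,C$ denote positive constants free of $n$ and $p$. We write $a\lesssim a'$ for $a\le C(p\log n)^Ca'$.

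### 2.2 Challenges of inference without exhaustive search

Let $V_n$ be the inverse-probability-weighted empirical value. The maximal inequality for VC classes gives $E\sup_\theta|V_n(\theta)-V(\theta)|\le C\sqrt{p/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Hence $\sup_\theta V_n(\theta)\pm C\gamma^{-1}\sqrt{p/n}$ is honest. Computing it by enumeration takes $n^{O(p)}$ operations.

For any fitted $\hat\theta$, held-out data give an interval for $V(\hat\theta)$. Its lower limit is also valid for $V^*$. The difficulty is the upper limit, which must allow for the regret $V^*-V(\hat\theta)$. The algorithm has to bound the value of regimes that it never examined.

### 2.3 A Bootstrap Interval with a Regret Bound

We use the first $n_1=\lfloor n/\log n\rfloor$ observations to compute a regime $\hat\theta$ and a regret bound $\hat R$, as described in Section 2.4. For the other $n_2=n-n_1$ observations, put
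$$\psi_i=2Y_i\,I\{A_i=I(x_{i1}+\tilde x_i^T\hat\theta>0)\},$$
and let $\hat V$ be their average.

Draw independent standard exponential weights $r_i$ and form
$$S^*=n_2^{-1/2}\sum_i(r_i-1)(\psi_i-\hat V).$$
Let $\hat q$ be the empirical $(1-\gamma)$ quantile of $|S^*|$ over $n$ replications. The proposed interval is
$$\mathcal C_n=\big[\hat V-n_2^{-1/2}\hat q,\ \ \hat V+n_2^{-1/2}\hat q+\hat R\big]. \tag{2}$$
Without $\hat R$, this is a centered, split-sample version of Wu and Wang's interval.

### 2.4 A Cutting-plane Algorithm

Set $L=12d$, $T=\lfloor11d^2\log(nd)\rfloor+1$ and $m=\lfloor n_1/T\rfloor$. The algorithm runs for at most $T$ rounds, each with a fresh block of $m$ observations. It maintains an ellipsoid
$$\mathcal E=\{\bar\theta+By:\|y\|\le L\},$$
starting from $\bar\theta=0$ and $B=I_d/L$. With $B_j$ the $j$th row of $B$, define
$$h=\|B^T\tilde x\|,\qquad \bar h=\sum_j\|B_j\|,\qquad Z_y=\frac{x_1+\tilde x^T(\bar\theta+By)}{h}.$$
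Let $K(t)=(1-t^2)^{(d-1)/2}I(|t|<1)$, and let $\mathbb P_m$ average over the current block. Define the affine functions
$$\hat\ell_\xi(y)=\mathbb P_m\{WK(Z_\xi)Z_y\},\qquad \hat\ell_+(y)=\mathbb P_m\{WI(|Z_0|\le2L)Z_y\},$$
where terms with $h=0$ count as zero. The slope of $\hat\ell_\xi$ is proportional to the gradient of a smoothed value function with subject-specific bandwidth $h$. The tolerance is
$$\lambda=4ML^3\big\{(7\bar h\log n/m)^{1/2}+7\log n/m\big\}.$$

Each round proceeds as follows.

1. If $\|\bar\theta\|_1>1$, select the half-space $\{\mathrm{sign}(\bar\theta)^T\theta\le1\}$. Otherwise, if $|\bar\theta_j|+3\|B_j\|>1$ for some $j$, select $\{\theta_j\le1\}$ when $\bar\theta_j\ge0$ and $\{\theta_j\ge-1\}$ when $\bar\theta_j<0$.
2. If nothing was selected, draw $n^2$ points $\xi$ uniformly from the unit ball. If one satisfies $\min_{\|y\|\le3}\hat\ell_\xi(y)<-2\lambda$, select $\{y:\hat\ell_\xi(y)\ge-2\lambda\}$.
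3. If a half-space was selected, let $\nu$ be its inner unit normal in the coordinates $y$. Begin the next round with
$$\mathcal E'=\Big\{\bar\theta+LBv:\ \|v\|^2+\tfrac1{2d}(\nu^Tv-1)\big(\nu^Tv+\tfrac1{4d}\big)\le1\Big\}. \tag{3}$$
4. If nothing was selected, stop. Return $\hat\theta=\bar\theta$ and
$$\hat R=\min\Big[2,\ 2(4\bar b)^{\bar b}\inf_{0<\eta\le1/d}\big\{\hat D/\eta+M(2\eta\bar h)^{1+b}\big\}\Big]. \tag{4}$$
Here $\hat D=\max\{0,\ \lambda+\max_{\|y\|\le L}\hat\ell_+(y)\}$, $\bar b=\lceil b\rceil$ and $0^0=1$.

If $m=0$, a selected set is empty, or the rounds run out, return $\hat\theta=0$ and $\hat R=2$. Every optimization above has a closed form, and (2) takes $O(n^3p)$ operations.

The update (3) is a standard shallow cut (Grötschel et al., 1988). Excluding candidates through nonnegative reweightings of (1) follows Diakonikolas et al. (2020a,b). Anagnostides et al. (2025) use ellipsoids under a related one-point monotonicity condition. The additional ingredients here are the symmetry identity (7), which makes random $\xi$ suffice, and the regret bound (4).

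## 3 Statistical and Computational Properties

### 3.1 Coverage and Length of the Proposed Interval

**Theorem 1.** *Under (A1)–(A4), for every $p\ge2$ and $n\ge10$,*
$$P\{0\le V^*-V(\hat\theta)\le\hat R\}\ge1-1/n,\qquad P(V^*\in\mathcal C_n)\ge1-\gamma-C\sqrt{\log n/n},$$
*where $C$ depends only on $M$ and $\gamma$.*

The length depends on how the effect approaches zero. Let $0\le\kappa\le\kappa'\le\infty$, with $\kappa<\infty$ and $\kappa'>0$. A law has *type* $(\kappa,\kappa')$ if, for constants $r_0\in(0,1)$ and $c,C>0$,
$$c|z|^{\kappa}\le|\tau|\le C|z|^{\kappa}\ \ (-r_0\le z<0),\qquad cz^{\kappa'}\le|\tau|\le Cz^{\kappa'}\ \ (0<z\le r_0).$$
When $\kappa'<\infty$ we also require $|\tau|\ge c$ for $|z|>r_0$. We read $z^\infty$ as $0$, so type $(\kappa,\infty)$ describes a tie on one side of the boundary. Changing the sign of $x$ and exchanging the treatments reverses the two sides.

A law is *null* if $\tau\equiv0$. Define
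$$\rho=\frac{1+b}{2+b}\cdot\frac{2+\kappa}{1+2\kappa'}\ \ \text{for type }(\kappa,\kappa'),\qquad \rho=\frac{1+b}{4+2b}\ \ \text{for a null law}. \tag{5}$$

The next result also uses the design condition (A5). It bounds $f$ on $[-2,2]$ and $E(\tilde x\tilde x^T)$ from below.

**Theorem 2.** *Under (A1)–(A5), the following hold with probability at least $1-C/n$.*

*(1) If the law is null or has type $(\kappa,\kappa')$, then $|\mathcal C_n|\lesssim n^{-\min(1/2,\rho)}$.*

*(2) If the margin condition (A6) holds with exponent $\alpha$, then $|\mathcal C_n|\lesssim n^{-\min\{1/2,\ \alpha(1+b)/(2+\alpha)\}}$.*

The procedure is not told $\kappa$, $\kappa'$ or $\alpha$. When the second exponent in the minimum exceeds $1/2$, honesty has no first-order cost.

**Corollary 1.** *Suppose that $\rho>1/2$ in Theorem 2(1), or that $\alpha(2b+1)>2$ in Theorem 2(2). There is $c>0$ such that, if $p\le n^c$, the coverage tends to $1-\gamma$ and*
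$$\sqrt n\,|\mathcal C_n|=2q_\gamma U^{1/2}+o_p(1).$$
*Here $q_\gamma$ is the upper $\gamma/2$ normal quantile and $U=\mathrm{Var}[2YI\{A=I(z>0)\}]$.*

This $U$ is the asymptotic variance in Theorem 2 of Wu and Wang (2021).

### 3.2 Optimality among Polynomial-time Intervals

Fix a law $P$, of fixed dimension, that is null or has type $(\kappa,\kappa')$. Let $u_1,\dots,u_k$ be uniform on $[-1,1]$, independent of one another and of everything else. Define $P_k$ by appending the following covariates to $\tilde x$:

- $u_1,\dots,u_k$, if $P$ is null or $\kappa=\kappa'$;
- the centered products $u_iu_j-E(u_iu_j)$, $i\le j$, if $\kappa<\kappa'$.

The new covariates are irrelevant, so $V^*$ and $\rho$ do not change. If $P$ satisfies (A1)–(A5), so does $P_k$, with a constant free of $k$. Theorem 2 therefore applies to $P_k$.

The lower bound uses two further conditions. Condition (A7) asks for binary outcomes and an interior parameter. Condition (H) is the hardness of LWE for polynomial-size circuits.

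**Theorem 3.** *Assume (H). Let $P$ satisfy (A1)–(A5) with some constant, satisfy (A7), and be null or of type $(\kappa,\kappa')$. There are constants $M_1,N_0,C$, depending only on $P$ and $b$, with the following property.*

*Fix $M\ge M_1$ and an integer $N\ge N_0$, and let $n=k^N$ with $k\to\infty$. Every honest polynomial-time interval has length at least*
$$k^{-C}\,n^{-\min(1/2,\rho)}$$
*with $P_k$-probability at least $1-2\gamma-o(1)$.*

*It suffices that the interval be honest over the laws in $\mathcal M$ with the covariate distribution of $P_k$. For a type with $\kappa'<\infty$, these laws may be restricted further to those satisfying (A6) with $\alpha=1/\kappa'$.*

Since $N$ can be arbitrarily large, the exponent in Theorem 2(1) cannot be improved at $P_k$, whatever power of $p\log n$ is allowed. This is so even for a procedure designed with $P$ in mind.

**Remark 1.** Formula (5) has a simple interpretation. The data locate the boundary only within a strip of width $\Delta=n^{-1/(1+2\kappa')}$. By (1), the integral of $|g||z|$ over the strip is linear in $\theta_0$. It can therefore be bounded efficiently, and it has order $\Delta^{2+\kappa}$. A spike in $g$ of width $\epsilon$ and height $\epsilon^b$ beside the boundary adds $\epsilon^{2+b}$ to this integral, but adds $\epsilon^{1+b}$ to the value. Setting $\epsilon^{2+b}=\Delta^{2+\kappa}$ gives (5). The proof of Theorem 3 shows that such a spike can be hidden from every efficient procedure.

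**Corollary 2.** *Consider polynomial-time intervals that are honest over the laws satisfying (A1)–(A6). If $\alpha(2b+1)\ge2$, length $\lesssim n^{-1/2}$ is attainable throughout this class. If $\alpha(2b+1)<2$, (H) holds and $M$ is large enough, the best exponent attainable throughout the class is $\alpha(1+b)/(2+\alpha)<1/2$.*

## 4 Examples

Table 1 evaluates (5). In it, $b$ is the smoothness that the analyst assumes. The law generating the data may be much smoother.

**Table 1.** Optimal polynomial-time exponents under the conditions of Theorems 2 and 3. Exhaustive search attains $1/2$ in every entry.

| Treatment effect | Type | $b=0$ | $b=1$ | $b=2$ |
|---|---|---|---|---|
| Linear crossing | $(1,1)$ | $1/2$ | $1/2$ | $1/2$ |
| Cubic crossing | $(3,3)$ | $5/14$ | $10/21$ | $1/2$ |
| Unequal orders | $(2,4)$ | $2/9$ | $8/27$ | $1/3$ |
| No effect | null | $1/4$ | $1/3$ | $3/8$ |
| Tie on one side | $(2,\infty)$ | $0$ | $0$ | $0$ |

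The last two rows are both exceptional laws, yet they behave differently. When no one responds to treatment, every weighted moment of $W$ is zero, and little value can be concealed. When a tied region borders a region with a nonzero effect, that effect can mask a subgroup with the opposite response. The concealed value is then at least $p^{-C}$ for every polynomial sample size.

## 5 Discussions

### 5.1 Dependence on the dimension

Our results identify exponents of $n$. The powers of $p$ in the upper bound are large, and we make no claim about performance at practical sample sizes. For fixed $p$, enumeration is polynomial in $n$ and there is no computational obstruction. When $\rho=1/2$, we do not know whether the length in Corollary 1 is attainable for growing $p$. This case includes a linear crossing with $b=0$.

### 5.2 On the assumptions

The regret bound depends on (1). Without a linear Bayes rule, even weak learning of halfspaces is hard in general under lattice assumptions (Tiegel, 2023). We also need one continuous covariate, so fully discrete designs are not covered. Finally, the lower bound for $\kappa<\kappa'$ uses interaction terms. We have not proved it for independent appended covariates.

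## Appendix A. Regularity Conditions and Useful Lemmas

Throughout, $M\ge1$. Conditions (A1)–(A4) define the model. The others are used only where stated.

**(A1)** $A$ is Bernoulli$(1/2)$ and independent of $(x,Y_0^*,Y_1^*)$. For $a=0,1$, $|Y_a^*|\le1$ and $E(Y_a^{*2}\mid x)\ge1/M$.

**(A2)** $\|\tilde x\|_\infty\le1$ and $f(x_1\mid\tilde x)\le M$.

**(A3)** Inequality (1) holds for some $\theta_0\in\Theta$.

**(A4)** If $b>0$, then for almost every $\tilde x$ the function $g(\cdot,\tilde x)$ has $l=\bar b-1$ derivatives on $[-2,2]$. On that interval, $|g^{(l)}(t,\tilde x)-g^{(l)}(t',\tilde x)|\le M|t-t'|^{b-l}$.

**(A5)** $f(x_1\mid\tilde x)\ge1/M$ for $|x_1|\le2$, and the eigenvalues of $E(\tilde x\tilde x^T)$ are at least $1/M$.

**(A6)** For some $\alpha\in(0,\infty)$, $P(|\tau(x)|\le t)\le Mt^\alpha$ for all $t>0$.

**(A7)** $Y_a^*\in\{-1,1\}$, $|\mu_a|\le1/2$, $\|\theta_0\|_1<1$, and $\tilde x$ contains an intercept. Also $|\tau|\le1/10$ near $z=0$, which is automatic unless $\kappa=0$.

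**(H)** Draw $s$ uniformly from $\{-1,1\}^k$. A *planted* sample is $(a,\zeta)$, where $a$ is uniform on $[0,1)^k$, $\zeta=s^Ta+\varepsilon\bmod1$, and $\varepsilon$ is independent normal with mean $0$ and standard deviation $0.1$. A *uniform* sample is uniform on $[0,1)^{k+1}$. Given polynomially many samples, every polynomial-size circuit family has acceptance probabilities in the two cases that differ by $o(1)$ as $k\to\infty$.

The problem in (H) is a standard variant of the LWE problem of Regev (2009). Reductions from the classical problem, with even smaller noise, follow from Micciancio (2018) and Gupte et al. (2022); see Lemma 2.5 of Diakonikolas et al. (2022b).

**Lemma A1.** *The ellipsoid (3) contains $\{\bar\theta+By:\|y\|\le L,\ \nu^Ty\ge-3\}$, and $\mathrm{vol}(\mathcal E')\le e^{-1/(11d)}\mathrm{vol}(\mathcal E)$.*

**Lemma A2.** *Under (A1), (A2) and (A4), for intervals $J_0\subset J\subset[-2,2]$ of positive length,*
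$$\int_J|g|\,dx_1\le\big(\bar b|J|/|J_0|\big)^{\bar b}\Big\{\int_{J_0}|g|\,dx_1+2M|J|^{1+b}\Big\}.$$

Let $\ell_\xi$ and $\ell_+$ be the expectations of $\hat\ell_\xi$ and $\hat\ell_+$. Here and below, expectations over $x$ hold the ellipsoid fixed.

**Lemma A3.** *Assume (A1)–(A3) and $m\ge1$. With probability at least $1-1/n$, the algorithm stops in Step 4 and the final ellipsoid has the following properties.*

*(1) $\theta_0=\bar\theta+By_0$ for some $\|y_0\|\le L$. Also $\bar\theta\in\Theta$ and $h\le\bar h\le d/3$.*

*(2) $|\hat\ell_+(y)-\ell_+(y)|\le\lambda$ for $\|y\|\le L$.*

*(3) There are intervals $J_0(\tilde x)\subset[-2,2]$ of length $h/(2L)$, on which $|z|\le2Lh$, such that $E[|\tau|I\{x_1\in J_0(\tilde x)\}]\le80L^2\lambda$.*

For the last lemma, let $x$ denote the covariates of $P$ before padding. Call a function *admissible* if it has the form
$$F_s(x,u)=\int_k^\infty \beta(x,\omega)\cos\{2\pi\omega s^Tu-\vartheta(x,\omega)\}\,d\omega, \tag{6}$$
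where $\beta$ and $\vartheta$ do not depend on $s$, $\int|\beta|\,d\omega\le1/5$, and $\int\omega|\beta|\,d\omega$ is bounded by a polynomial in $k$.

**Lemma A4.** *Assume (H), (A1) and (A7). Let $F_s$ be admissible, and obtain $\widetilde Q_s$ from $P_k$ by replacing $\mu_1$ with $\mu_1+F_s$. Let $s$ be uniform on $\{-1,1\}^k$ and $n$ polynomial in $k$. Every polynomial-size test based on $n$ observations has acceptance probabilities under $P_k$ and $\widetilde Q_s$ that differ by $o(1)$.*

## Appendix B. Proofs of the Lemmas

**Proof of Lemma A1.** Put $v=y/L$ and $v_1=\nu^Tv$. If $\|v\|\le1$ and $v_1\ge-3/L=-1/(4d)$, the product in (3) is nonpositive. This proves the inclusion.

Completing the square turns (3) into
$$\{1+1/(2d)\}(v_1-v_1^0)^2+\|v-v_1\nu\|^2\le r^2$$
for some $v_1^0$, with $r^2\le1+3/(16d^2)$. Since $\log\{1+1/(2d)\}\ge3/(8d)$, the log volume ratio is at most $3/(32d)-3/(16d)<-1/(11d)$. ∎

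**Proof of Lemma A2.** For $b=0$, use $|g|\le2M$. For $b>0$, a Taylor polynomial $G$ of degree at most $\bar b-1$ satisfies $|g-G|\le M|J|^b$ on $J$.

Interpolate $G$ at $\bar b$ points of $J_0$ with spacing $|J_0|/\bar b$. Each Lagrange basis polynomial is bounded on $J$ by $(\bar b|J|/|J_0|)^{\bar b-1}$. Averaging over translations of the points within $J_0$ gives
$$|J|\sup_J|G|\le(\bar b|J|/|J_0|)^{\bar b}\int_{J_0}|G|.$$
Now use the bound on $|g-G|$ on both sides. ∎

**Proof of Lemma A3.** Note that $h\le\bar h$ by (A2). Also $Z_y=Z_0+v^Ty$, where $v=B^T\tilde x/h$ is a unit vector.

*The good event.* Fix a round that reaches Step 2, and condition on the past and on the points $\xi$. Each summand of $\hat\ell_\xi$ or $\hat\ell_+$ is affine in $y$, with $p$ coefficients bounded by $4L$. It vanishes unless $|Z_0|\le2L$, an event of probability at most $4ML\bar h$.

By Bernstein's inequality, with probability at least $1-2n^{-7}$ a given coefficient is estimated with error at most
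$$12ML^{3/2}\{(7\bar h\log n/m)^{1/2}+7\log n/m\}.$$
For $\|y\|\le L$ we have $1+\|y\|_1\le L^{3/2}/3$. So if all these bounds hold, all $n^2+1$ affine functions are within $\lambda$ of their expectations on $\|y\|\le L$.

Let $\Xi=\{\xi:\min_{\|y\|\le3}\ell_\xi(y)<-3\lambda\}$. If $\Xi$ has uniform probability at least $1/n$, all the draws miss it with probability at most $e^{-n}$.

Since $p\le T\le n$, the probability of any of these failures in any round is at most $4n^{-3}+ne^{-n}\le1/n$. We work on the complementary event.

*The cuts are valid.* Let $\Theta_0=\theta_0+n^{-1}(\Theta-\theta_0)$, a subset of $\Theta$. It lies in the initial ellipsoid. Suppose that it lies in the current one.

The half-spaces of Step 1 contain $\Theta$. For Step 2, take $\bar\theta+By\in\Theta_0$. By (1), $\tau Z_y\ge0$ unless $|z|\le2/n$. Also $|\tau K(Z_\xi)Z_y|\le2(L+2)$. Hence
$$\ell_\xi(y)\ge-8M(L+2)/n\ge-\lambda,$$
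and so $\hat\ell_\xi(y)\ge-2\lambda$.

Every selected set therefore contains $\Theta_0$. It also omits a point with $\|y\|\le3$, so it is a half-space contained in $\{\nu^Ty\ge-3\}$. By Lemma A1, the next ellipsoid contains $\Theta_0$.

The volume of $\Theta_0$ is at least $(n\sqrt d)^{-d}$ times that of the initial ellipsoid, whereas $e^{-T/(11d)}<(nd)^{-d}$. Thus the algorithm stops within $T$ rounds. Step 1 selects nothing in the last round, and (1) and (2) follow.

*The consequence of stopping.* For a unit vector $v$, the density of $v^T\xi$ is proportional to $K$. The substitution $t\mapsto-Z_0-t$ shows that
$$\int K(t)K(Z_0+t)(Z_0+2t)\,dt=0.$$
Therefore
$$E_\xi\,\ell_\xi(2\xi)=0. \tag{7}$$
Put $y(\xi)=2\xi-(y_0-2\xi)/(L+2)$, which has norm at most $3$. Since $\ell_\xi$ is affine, (7) gives
$$E_\xi\,\ell_\xi\{y(\xi)\}=-E_\xi\,\ell_\xi(y_0)/(L+2).$$
A draw from $\Xi$ would have produced a cut, so in the last round $\Xi$ has probability less than $1/n$. Also $|\ell_\xi(y)|\le10$ for $\|y\|\le3$. It follows that
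$$E\big\{|\tau||z|h^{-1}E_\xi K(Z_\xi)\big\}=E_\xi\,\ell_\xi(y_0)\le(L+2)(3\lambda+10/n)\le5L\lambda. \tag{8}$$

Since $E(v^T\xi)^2=1/(d+2)$, the event $(v^T\xi)^2\le2/(d+2)$ has probability at least $1/2$. On it, $|Z_0|\le1/L$ implies $Z_\xi^2\le2.5/(d+2)$, and hence $K(Z_\xi)\ge e^{-5/4}$. Thus $E_\xi K(Z_\xi)\ge1/8$ whenever $|Z_0|\le1/L$.

For fixed $\tilde x$, the set $\{x_1:|Z_0|\le1/L\}$ is an interval of length $2h/L$ within $[-2,2]$, and $|z|\le2Lh$ on it. On one of its two outer quarters, $|z|\ge h/(2L)$. Take that quarter as $J_0(\tilde x)$. Then (8) yields property (3). ∎

**Proof of Lemma A4.** The argument adapts the unfolding and rejection sampling used in reductions for continuous LWE (Bruna et al., 2021; Gupte et al., 2022; Diakonikolas et al., 2022b). Here the frequency is drawn from a prescribed spectrum.

Fix $\omega\ge k$. Given a sample $(a,\zeta)$, draw $j$ uniformly from $\{-\lceil\omega\rceil,\dots,\lceil\omega\rceil-1\}^k$ and put $u=(a+j)/\omega$. Accept if $u\in[-1,1]^k$, and otherwise repeat with a fresh sample. The acceptance probability is $(\omega/\lceil\omega\rceil)^k\ge1/e$.

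The accepted $u$ is uniform on the cube. In the planted case, $\zeta=\omega s^Tu+\varepsilon\bmod1$, because $s^Tj$ is an integer. In the uniform case, $\zeta$ is uniform and independent of $u$.

To generate one observation, draw $(x,A)$ from $P$ and draw $\omega$ from the subprobability density $5|\beta(x,\cdot)|$. Obtain $(u,\zeta)$ as above, and draw $Y\in\{-1,1\}$ with mean
$$\mu_A(x)+\frac{A\,\mathrm{sign}\,\beta(x,\omega)}{5\lambda_0}\cos\{2\pi\zeta-\vartheta(x,\omega)\},\qquad \lambda_0=E\cos(2\pi\varepsilon)>0.8.$$
With the leftover probability, draw $u$ uniformly and use mean $\mu_A(x)$. Uniform samples produce exactly $P_k$, and planted samples produce exactly $\widetilde Q_s$.

With probability $1-o(1)$, all frequencies are at most $2^k$ and no observation needs more than $k$ attempts. The variables $x$, $A$, $\mu_A(x)$, $\omega$, $\mathrm{sign}\,\beta$ and $\vartheta\bmod2\pi$ are independent of the samples in (H). By averaging, they can be fixed in the circuit with a loss of only $o(1)$ in its advantage. A test contradicting the lemma would therefore contradict (H). ∎

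## Appendix C. Proofs of Theorems 1 and 2 and Corollary 1

If $m=0$, then $\hat R=2$ bounds the regret and $n\lesssim1$, so all claims about $\hat R$ are trivial. Otherwise we work on the event of Lemma A3.

**Proof of Theorem 1.** The regimes $\hat\theta$ and $\theta_0$ differ only where $h>0$ and $|z|\le Lh$. By (1),
$$0\le V^*-V(\hat\theta)\le E\int_{|z|\le Lh}|g|\,dx_1.$$
On this range $|Z_0|\le2L$, and $\tau Z_{y_0}=|\tau||z|/h\ge0$ everywhere. Hence
$$E\Big\{h^{-1}\int_{|z|\le Lh}|g||z|\,dx_1\Big\}\le\ell_+(y_0)\le\hat D.$$

Fix $\eta\le1/d$, so that $\eta h\le1/3$. Apply Lemma A2 with $J=\{|z|\le\eta h\}$ and $J_0=\{\eta h/2\le z\le\eta h\}$. On $J_0$ and outside $J$ we have $1\le2|z|/(\eta h)$. Therefore
$$\int_{|z|\le Lh}|g|\le2(4\bar b)^{\bar b}\Big\{\frac1{\eta h}\int_{|z|\le Lh}|g||z|+M(2\eta\bar h)^{1+b}\Big\}.$$
Taking expectations proves the first claim.

Now condition on the output of the algorithm. The $\psi_i$ are independent and bounded by $2$, with mean $V(\hat\theta)$. If $Y^*$ is the outcome under the fitted regime, their variance is
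$$U(\hat\theta)=2E(Y^{*2})-(EY^*)^2\ge1/M.$$
Let $\delta_n=\sqrt{\log n/n}$. By Hoeffding's inequality, their sample variance is $U(\hat\theta)+O(\delta_n)$ with probability $1-O(1/n)$. Apply the Berry–Esseen theorem to $S^*$ given the data, and the Dvoretzky–Kiefer–Wolfowitz inequality to the replications. With probability $1-O(1/n)$,
$$\hat q=q_\gamma U(\hat\theta)^{1/2}+O(\delta_n). \tag{9}$$
The Berry–Esseen theorem for $\hat V$ now gives
$$P\{|\hat V-V(\hat\theta)|\le n_2^{-1/2}\hat q\}=1-\gamma+O(\delta_n).$$
Together with the first claim, this proves the second. ∎

**Proof of Theorem 2.** By (9), it suffices to bound $\hat R$. If $|Z_0|\le2L$ and $\|y\|\le L$, then $|Z_y|\le3L$ and $|z|\le3Lh$. Thus
$$\hat D\le3L\,E\{|\tau|I(|z|\le3Lh)\}+2\lambda,\qquad \lambda\lesssim(\bar h/n)^{1/2}+1/n. \tag{10}$$

*Null laws.* Here $\hat D\lesssim n^{-1/2}$ and $\bar h\lesssim1$. Taking $\eta=d^{-1}n^{-1/(4+2b)}$ in (4) gives $\hat R\lesssim n^{-\rho}$.

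*Size of the ellipsoid under a margin condition.* Suppose that $P(|\tau|\le t)\le Ct^\alpha$. For any event $S$ and $t>0$,
$$E(|\tau|I_S)\ge t\{P(S)-Ct^\alpha\}.$$
Choosing $Ct^\alpha=P(S)/2$ gives $E(|\tau|I_S)\ge cP(S)^{1+1/\alpha}$. By (A5),
$$Eh\ge E(h^2)/\bar h\ge\|B\|_F^2/(M\bar h)\ge\bar h/(Md).$$
So the event $\{x_1\in J_0(\tilde x)\}$ has probability at least $\bar h/(2LM^2d)$. Lemma A3(3) now gives $\bar h^{1+1/\alpha}\lesssim(\bar h/n)^{1/2}+1/n$. Hence
$$\bar h\lesssim n^{-\alpha/(2+\alpha)},\qquad\lambda\lesssim n^{-(1+\alpha)/(2+\alpha)}. \tag{11}$$

*Part (2).* If $3L\bar h\le1$, apply Lemma A2 to $J=\{|z|\le3Lh\}$ and $J_0(\tilde x)$, whose lengths have ratio $12L^2$. The expectation in (10) is then $\lesssim\lambda+\bar h^{1+b}$. The same bound is trivial if $3L\bar h>1$. Taking $\eta=1/d$ gives
$$\hat R\lesssim n^{-(1+\alpha)/(2+\alpha)}+n^{-\alpha(1+b)/(2+\alpha)}. \tag{12}$$

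*Type $(\kappa,\kappa')$.* If $\kappa'=\infty$, then $\rho=0$ and $\hat R\le2$ suffices. Otherwise the margin condition holds with $\alpha=1/\kappa'$, and $|\tau|\le C|z|^\kappa$. Put $\Delta=n^{-1/(1+2\kappa')}$. By (10) and (11),
$$\bar h\lesssim\Delta,\qquad\hat D\lesssim\Delta^{1+\kappa}.$$
If $\kappa\ge b$, take $\eta=d^{-1}\Delta^{(\kappa-b)/(2+b)}$. Both terms in (4) are $\lesssim\Delta^{(1+b)(2+\kappa)/(2+b)}=n^{-\rho}$.

If $\kappa<b$, the lowest nonzero term in the Taylor expansion of $g$ at $z=0$ must have degree $\kappa$. This forces $\kappa'=\kappa$, and then $\rho>1/2$. Taking $\eta=1/d$ gives $\hat R\lesssim n^{-(1+\kappa)/(1+2\kappa)}$, whose exponent also exceeds $1/2$. ∎

**Proof of Corollary 1.** The preceding bounds give $\hat R\lesssim n^{-1/2-c'}$ for some $c'>0$. For small $c$, it follows that $\sqrt n\hat R=o_p(1)$, and $L\bar h=o_p(1)$ by (11). The two regimes disagree with probability at most $2ML\bar h$, so $U(\hat\theta)-U=o_p(1)$. Both claims now follow from (9) and the Berry–Esseen theorem. ∎

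## Appendix D. Proofs of Theorem 3 and Corollary 2

In this appendix, $x$, $z$, $f$ and $g$ refer to the fixed law $P$, and $k$ is large. The constants $c,C$ depend only on $P$ and $b$.

### D.1 The two-point argument

We use the argument of Low (1997), with computational indistinguishability as an intermediate step. For $\pm1$ variables with means $\mu,\mu'\in[-3/4,3/4]$, the Kullback–Leibler divergence is at most $3(\mu-\mu')^2$.

Suppose first that $\rho\ge1/2$. Add $k^{-1}n^{-1/2}$ to both $\mu_0$ and $\mu_1$. This leaves $\tau$ unchanged and raises $V^*$ by the same amount. The two sample distributions have total variation distance $o(1)$. Under $P_k$, an honest interval therefore contains both values with probability at least $1-2\gamma-o(1)$.

From now on $\rho<1/2$. For a law with a type, the end of the proof of Theorem 2 shows that $\kappa\ge b$. For a null law, set $\kappa'=\infty$. Define
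$$\Delta=k^{-1}n^{-1/(1+2\kappa')},\qquad\tau_n=(nk\Delta)^{-1/2}.$$
We shall construct functions $z'$, $g_s$ and $H_s$ of $(x,s^Tu)$ with the following properties.

- **(i)** $z'$ is the index of a regime in the padded parameter set, and $g_sz'\ge0$. The function $g_s$ satisfies (A4) with constant $C$. If $\kappa'<\infty$, then $|g_s/f|\ge c\min(|z'|,1)^{\kappa'}$.
- **(ii)** $H_s$ vanishes for $|z|>3\Delta$, and $H_s/f$ is admissible.
- **(iii)** $|g_s-g-H_s|\le C\tau_nI(|z|\le3\Delta)$.
- **(iv)** $E\int\{\max(g_s,0)-\max(g,0)\}\,dx_1\ge ck^{-C}n^{-\rho}-Cn^{-1/2}$.

These properties imply the theorem. Obtain $Q_s$ from $P_k$ by replacing $\mu_1$ with $\mu_0+g_s/f$. By (ii) and (iii), its conditional means lie in $[-3/4,3/4]$. By (i), it belongs to $\mathcal M$ for $M\ge M_1$. It also satisfies (A6) with $\alpha=1/\kappa'$ when $\kappa'<\infty$.

The optimal value $v_1$ of $Q_s$ does not depend on $s$, because the law of $s^Tu$ does not. If $v_0$ is the optimal value of $P$, then $v_1-v_0$ is the left side of (iv). For $N\ge N_0$ it is at least $k^{-C}n^{-\rho}$, after enlarging $C$.

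Let $\widetilde Q_s$ be the law in Lemma A4 with $F_s=H_s/f$. By (iii), the divergence between $n$ observations from $Q_s$ and from $\widetilde Q_s$ is at most $Cn\Delta\tau_n^2=C/k$.

An honest interval has upper endpoint at least $v_1$ with $Q_s$-probability at least $1-\gamma-o(1)$. By Pinsker's inequality, the same holds under $\widetilde Q_s$. By Lemma A4, it holds under $P_k$. Under $P_k$ the interval also contains $v_0$ with probability at least $1-\gamma-o(1)$. A union bound gives the stated length.

### D.2 Common ingredients

Fix an infinitely differentiable $\varphi:\mathbb R\to[0,1]$ that equals one on $[-2,2]$ and is supported in $[-3,3]$. Fix a nonzero, odd, infinitely differentiable $\phi$ that is supported in $[-1,1]$ and nonnegative on $[0,1]$. Put $\sigma(t)=\mathrm{sign}(t)|t|^{\kappa'}$, with $\sigma=0$ if $\kappa'=\infty$. Write $g^+=\max(g,0)$ and $g^-=\min(g,0)$. Let $c_0>0$ be a small constant.

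Two observations verify (A4) for every term below.

First, the rescaling $F\mapsto a^bF\{(\cdot-t)/a\}$ preserves the Hölder constant of order $b$. This handles the smooth bumps. It also handles $\varphi(z/\Delta)\sigma(z')$ when $|z'-z|\le\Delta$, since $\kappa'\ge b$.

Second, $|g|\le C|z|^b$ near zero, so its derivatives of order less than $b$ vanish at $z=0$. For small $a$, each of $g,g^+,g^-$ therefore equals $a^bF(z/a)$ on $|z|\le4a$, where $F$ has bounded Hölder norm. Multiplication by a fixed smooth function of $z/a$, supported in $[-3,3]$, leaves the Hölder constant bounded.

### D.3 Null laws and equal orders

Put
$$z'=z-\Delta s^Tu/k,\qquad\epsilon=k^{-3}n^{-\rho/(1+b)}.$$
Then $|z'-z|\le\Delta$ and $\epsilon\le\Delta$. The new coefficients have $\ell_1$ norm $\Delta$, so the new parameter lies in the padded parameter set by (A7). Define
$$g_s=\{1-\varphi(z/\Delta)\}g+\varphi(z/\Delta)\sigma(z')+c_0\epsilon^b\phi(z'/\epsilon). \tag{13}$$
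Each term is zero or has the sign of $z'$. The first two give the lower bound in (i), because $|z'|\le3|z|/2$ when $|z|\ge2\Delta$. Together with Section D.2, this proves (i).

Write $\phi(t)=\int_0^\infty\hat\phi(\nu)\sin(2\pi\nu t)\,d\nu$, where $|\hat\phi(\nu)|\le C\min(\nu,\nu^{-3})$. Set $\nu_0=k^2\epsilon/\Delta$ and
$$H_s=c_0\epsilon^bI(|z|\le2\Delta)\int_{\nu_0}^\infty\hat\phi(\nu)\sin(2\pi\nu z'/\epsilon)\,d\nu.$$
As a function of $s^Tu$, the integrand has frequency $\omega=\nu\Delta/(k\epsilon)\ge k$. Since $f\ge c$ on the strip, (ii) holds for small $c_0$.

The last term of (13) is supported in $|z|\le2\Delta$. It differs from $H_s$ by at most
$$C\epsilon^b\nu_0^2=Ck^4\epsilon^{2+b}\Delta^{-2}=Ck^{-3b}\tau_n.$$
Also $|g|+|\sigma(z')|\le C\tau_n$ on $|z|\le3\Delta$. This proves (iii).

The last term of (13) adds $c\epsilon^{1+b}=ck^{-3(1+b)}n^{-\rho}$ to the integral of the positive part. The cutoff of $g$ removes at most $C\Delta\tau_n\le Cn^{-1/2}$. This proves (iv).

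### D.4 Unequal orders

Now let $\kappa<\kappa'$. The low frequencies of the spike are no longer statistically negligible, so we cancel them using the stronger effect on $z<0$. As in Diakonikolas et al. (2022b), product covariates turn a polynomial boundary into a linear one. Put
$$t=10\pi k\,s^Tu,\qquad\delta=\frac{\Delta}{(10\pi k^2)^2},\qquad v=z/\delta,\qquad z'=\delta(1+v-t^2).$$
Then $|z'-z|\le\Delta$. The difference $z'-z$ is linear in the intercept and the centered products, with coefficients of $\ell_1$ norm at most $3\Delta$. The function $\cos(\nu t)$ has frequency $5k\nu$ in $s^Tu$, so it is allowed in (6) when $\nu\ge1/5$.

*Moving the boundary.* Let
$$\Psi(t)=5\int_{1/5}^{2/5}\cos(\nu t)\,d\nu=\cos(3t/10)\,\frac{\sin(t/10)}{t/10}.$$
This function is even, $\Psi'<0$ on $(0,7]$, $\Psi(1)>0.95$, and $|\Psi(t)|<0.93$ for $|t|\ge7$. So for $0\le r\le1$, the difference $\Psi(t)-\Psi(r)$ has the sign of $r-|t|$. Moreover,
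$$|\Psi(t)-\Psi(r)|\ge c\min\{1,\big||t|-r\big|\}\qquad(1/2\le r\le1). \tag{14}$$

The function $v\mapsto\Psi(\sqrt{1+v})$ extends to an entire function. It is positive on $[-3,3]$ and at least one for $v\le-1$. Define
$$\chi(v)=\varphi(v)/\Psi(\sqrt{1+v}).$$
We claim that $g^-\{1-\chi(v)\Psi(t)\}$ is zero or has the sign of $z'$. For $v<-1$, we have $0\le\chi\le1$ and $z'<0$, and the claim is immediate. For $-1\le v<0$, put $r=\sqrt{1+v}$. The expression equals
$$|g^-|\,\{\Psi(t)-\Psi(r)\}/\Psi(r),$$
and $z'=\delta(r^2-t^2)$, so the signs agree. For $v>0$, the expression is zero.

*Adding the spike.* Fix a nonzero smooth $\chi_1:\mathbb R\to[0,1]$ supported in $[-1/2,-1/4]$. Put
$$\eta=\tfrac14\delta^{(\kappa-b)/(2+b)},\qquad\epsilon=\delta\eta,\qquad\Phi(v,t)=\phi\{(1+v-t^2)/\eta\}=\phi(z'/\epsilon).$$
Then $\eta\le1/4$ and $\epsilon^b\eta^2\le\delta^\kappa$.

For $v\in[-1/2,-1/4]$, the function $\Phi(v,\cdot)$ is even and supported in $1/2\le|t|\le1$. Write $\Phi(v,t)=\int_0^\infty\hat\Phi(v,\nu)\cos(\nu t)\,d\nu$. Integration by parts gives
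$$|\hat\Phi(v,\nu)|\le C\eta(1+\eta\nu)^{-3}. \tag{15}$$
A change of variables gives
$$\hat\Phi(v,\nu)=\frac\eta\pi\int_{-1}^1\phi(y)\,\frac{\cos(\nu\sqrt{1+v-\eta y})}{\sqrt{1+v-\eta y}}\,dy.$$
Since $\int\phi=0$, the function $\hat\Phi$ and each of its derivatives in $v$ are $O(\eta^2)$, uniformly over $\nu\le1/5$. With $r=\sqrt{1+v}$, define
$$\Phi_0(v,t)=\int_0^{1/5}\hat\Phi(v,\nu)\cos(\nu t)\,d\nu,\qquad G(v,t)=\Phi_0(v,r)\frac{\Psi(t)}{\Psi(r)}-\Phi_0(v,t).$$
The function $G$ and each of its partial derivatives are $O(\eta^2)$, uniformly in $t$. It is even in $t$ and vanishes at $t=r$. Hence
$$|G(v,t)|\le C\eta^2\min\{1,\big||t|-r\big|\}. \tag{16}$$
Finally, set
$$H_s=-g^-\chi(v)\Psi(t)+c_0\epsilon^b\chi_1(v)(\Phi+G),\qquad g_s=g+H_s+\varphi(z/\Delta)\{\sigma(z')-g^+\}.$$

*Verification of (i).* Rearranging,
$$g_s=\big[g^-(1-\chi\Psi)+c_0\epsilon^b\chi_1G\big]+c_0\epsilon^b\chi_1\phi(z'/\epsilon)+\{1-\varphi(z/\Delta)\}g^++\varphi(z/\Delta)\sigma(z'). \tag{17}$$
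On the support of $\chi_1$ we have $|g^-|\ge c\delta^\kappa\ge c\epsilon^b\eta^2$. By (14) and (16), the first term in the bracket dominates the second when $c_0$ is small. So each of the four terms in (17) is zero or has the sign of $z'$.

The lower bound in (i) comes from the last term when $|z|\le2\Delta$, and from the last two terms when $z>2\Delta$. When $z<-2\Delta$, it comes from the bracket, which equals $g^-$ there. Smoothness follows from Section D.2 at the scales $\Delta$, $\delta$ and $\epsilon\le\delta$.

*Verification of (ii) and (iii).* Both $\Psi$ and $\Phi+G$ involve only frequencies $\nu\ge1/5$. By (A7) and (15), the coefficients of $H_s/f$ have total absolute mass at most $0.1/0.95+Cc_0\le1/5$. Their first moment in $\omega$ is at most $Ck/\eta$, which is polynomially bounded. Also $H_s$ vanishes for $|z|>3\delta$. This proves (ii).

Property (iii) holds because $g^++|\sigma(z')|\le C\tau_n$ on $|z|\le3\Delta$.

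*Verification of (iv).* The density of $s^Tu$ is symmetric, unimodal, at most $1/2$, and supported in $[-k,k]$. At least half of its mass lies outside $[-1/2,1/2]$, so it is at least $1/(4k)$ on that interval. Thus $t$ has density at least $ck^{-2}$ on $[0,1]$.

For $v$ in the support of $\chi_1$, it follows that $E\max(\Phi,0)\ge c\eta k^{-2}$. The second term of (17) therefore contributes at least
$$c\epsilon^b\delta\eta k^{-2}=ck^{-2}\epsilon^{1+b}\ge ck^{-C}n^{-\rho}.$$
The cutoff of $g^+$ removes at most $C\Delta\tau_n\le Cn^{-1/2}$. This proves (iv) and completes the proof of Theorem 3. ∎

**Proof of Corollary 2.** Theorems 1 and 2 give the upper bounds. If $\alpha(2b+1)<2$, then $b<1/\alpha$. Take $\tilde x=1$, $x_1$ uniform on $[-2,2]$, binary outcomes and $\mu_0=0$. For small $c>0$, let
$$\tau=-c|x_1|^b\ \ (x_1<0),\qquad\tau=cx_1^{1/\alpha}\ \ (x_1\ge0).$$
This law satisfies (A1)–(A7) for large $M$ and has type $(b,1/\alpha)$. Formula (5) gives $\rho=\alpha(1+b)/(2+\alpha)$, and the last assertion of Theorem 3 gives the lower bound. ∎
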